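# The positive semidefinite penalty method can lose half of the maximum cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive semidefinite penalty method (PSDP) of Gu, Du and Yuan starts from the semidefinite relaxation, penalizes $Z=X-xx^{\mathrm T}$ by a growing matrix $P$ and rounds $x$ by thresholding. We construct weighted, nearly bipartite MAXCUT instances, with one specified vertex fixed, on which every rounded iterate has at most $1/2+O((\log n)^{-1/15})$ of the optimal weight. This holds for all updates $P\leftarrow P+\mu Z+\delta I$ with $\mu,\delta\geqslant0$. PSDP followed by local search with moves of bounded size therefore has worst-case ratio exactly $1/2$. The failure is stable. If the inner iterations are run to convergence, every outer iterate is a strict local minimizer of its penalty problem, separated from all better cuts by a barrier independent of the step sizes. If the penalty increments are polynomially small relative to the data, the failure also survives polynomially small perturbations and inexact local descent solvers.

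*Keywords:* binary quadratic programming; semidefinite relaxation; penalty function; MAXCUT; approximation ratio.

## 1. Introduction

We study the binary quadratic programming (BQP) problem

$$
\min_{x\in\mathbb R^n}\ f(x)=x^{\mathrm T}Qx+2g^{\mathrm T}x+c\qquad\text{s.t.}\quad x_v^2=1\ \text{ for all }v. \tag{1.1}
$$

MAXCUT on $n+1$ vertices with edge weights $c_{vv'}\geqslant0$ takes this form when we fix $x_0=1$ and minimize $\sum c_{vv'}x_vx_{v'}$.

Gu *et al.* (2021) introduced PSDP for quadratically constrained quadratic programming. For (1.1) their penalty problem is

$$
\min_{(x,Z)\in G}\mathscr L(x,Z,P):=f(x)+(Q+P)\cdot Z,\qquad G:=\{(x,Z)\mid Z\succeq0,\ x_v^2+Z_{vv}=1\ \ \forall v\}, \tag{1.2}
$$

where $P\succeq0$ and '$\cdot$' is the Frobenius inner product. The case $P=0$ is the semidefinite relaxation (SDR). Problem (1.2) is treated by the proximal point algorithm (PPA), which moves from the current vector $x^c$ to a solution of

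$$
\min_{(x,Z)\in G}\ \mathscr L(x,Z,P)+(x-x^c)^{\mathrm T}P(x-x^c). \tag{1.3}
$$

PSDP starts with $P^0=0$ and a solution $(x^0,Z^0)$ of SDR. It sets

$$
P^{k+1}=P^k+\mu_kZ^k+\delta_kI,\qquad\mu_k,\delta_k\geqslant0, \tag{1.4}
$$

and computes $(x^{k+1},Z^{k+1})$ by PPA started at $(x^k,Z^k)$. The output is the best of the vectors $\operatorname{sign}(x^k)$. Formula (1.4) contains all the updates proposed by Gu *et al.* Their 0–1 formulation is equivalent to ours under $(x,Z,P)\mapsto((\mathbf 1+x)/2,Z/4,4P)$.

Under suitable assumptions, they prove that the penalty is exact and that cluster points of PPA are stationary. A two-variable example shows that a large penalty makes poor solutions stationary, so they recommend increasing $P$ gradually. In their tests this often finds a global solution. We ask whether these results can be improved to a guarantee on the quality of the output.

### 1.1 *Related works*

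A random cut contains half of the total weight on average. Rounding SDR by a random hyperplane gives the ratio $0.878$ (Goemans & Williamson, 1995), and this analysis is tight (Karloff, 1999). For maximizing a positive semidefinite form over $\{\pm1\}^n$ the corresponding ratio is $2/\pi$ (Nesterov, 1998).

Several methods instead drive the SDR solution to rank one. They include entropy penalties (Krechetov *et al.*, 2018), sequential penalized relaxations (Madani *et al.*, 2020) and iterated linear optimization (Felzenszwalb *et al.*, 2021). Huo & Gu (2024) give a vectorized variant of PSDP with a different initialization. They warn against large steps and perturb the data randomly to prevent stalling.

The closest negative results concern the existence of bad stable points. Erementchouk *et al.* (2021) study oscillator Ising machines, whose energy is a rank-two analogue of (1.2) with scalar $P$. They show that a strong penalty stabilizes poor cuts, and observe numerically that an optimal cut is often not the first to become stable. Waldspurger & Waters (2020) and O'Carroll *et al.* (2022) construct spurious second-order points and spurious local minimizers, respectively, for low-rank factorizations of SDR. These results do not determine where a gradual continuation from the SDR optimum ends. We know of no earlier analysis of the approximation ratio of PSDP.

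Three ideas below have familiar antecedents. Our iterates resemble the spin-flop state of an antiferromagnet in a field. Lemma 3.5 follows a resolvent through rank-one updates, as in Batson *et al.* (2012). Section 4 uses the norm-growth argument for the perceptron (Novikoff, 1962).

### 1.2 *Our contribution*

For every integer $1/h\geqslant20$ we construct a weighted graph whose maximum cut contains at least a fraction $1-2h$ of the total weight. With a specified vertex fixed, PSDP behaves as follows.

1. For all step sizes in (1.4) and all numbers of inner iterations, every iterate rounds to the same cut, whose ratio is at most $1/2+3h$ (Theorem 3.3). With bounded local search added, the worst-case ratio is exactly $1/2$ (Corollary 3.4).
2. If PPA is run to convergence, every outer iterate is a strict local minimizer of (1.2). A path from it to a point that rounds to a better cut must raise the objective by at least $2^{-13}h^9$ (Theorem 3.8).
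3. If the penalty increments are polynomially small, the same cut is returned under polynomially small errors in the data and in the inner solves, for any local descent solver (Theorem 4.2). After the edge weights are scaled to integers of polynomial size, this covers the step rule used by Gu *et al.* for BQP.

The first statement follows from a symmetry. Symmetry alone can hold an algorithm at a saddle point from which numerical errors would release it, so the main work lies in the other two statements. For these we spread the vertex weights over many scales. The penalty then forces the vertices towards binary values scale by scale, and never destabilizes the remaining ones.

The graphs are very large, with $n\approx2^{h^{-15}+2}$. Our results limit what can be proved about PSDP and do not describe its typical behaviour.

### 1.3 *Organization*

Section 2 gives basic facts on the penalty problem and defines the graphs. Section 3 analyses the exact algorithm, and Section 4 treats perturbed and inexact runs. Section 5 concludes.

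## 2. Penalty problem

### 2.1 *Notation*

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. Put $X=xx^{\mathrm T}+Z$. Then $(x,Z)\in G$ if and only if there are unit vectors $\xi_0$ and $\xi_v$ with
$$x_v=\langle\xi_v,\xi_0\rangle,\qquad X_{vv'}=\langle\xi_v,\xi_{v'}\rangle .$$
In the coordinates $(x,X)$ the set $G$ is compact and convex, and the objective of (1.3) is affine. Segments in $G$ are always taken in these coordinates. On $G$ we have $\|x\|\leqslant\sqrt n$ and $\|X\|_F,\|Z\|_F\leqslant n$.

In a *run* of PSDP, each $(x^{k+1},Z^{k+1})$ is either the result of finitely many PPA steps or a cluster point of infinitely many. The run is *complete* if the second alternative always holds. Ties in the subproblems may be broken arbitrarily.

**LEMMA 2.1** Let $P\succeq0$.

(i) For any diagonal matrix $D$ and $(x,Z),(x',Z')\in G$, with $\Delta=x'-x$,
$$
\mathscr L(x',Z',P)-\mathscr L(x,Z,P)=2\big((Q+D)x+g\big)^{\mathrm T}\Delta+\Delta^{\mathrm T}(Q+D)\Delta+(Q+P+D)\cdot(Z'-Z). \tag{2.1}
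$$

(ii) If $(x,Z)$ solves (1.3), there is a diagonal matrix $D$ such that
$$
(Q+D)x+g=P(x^c-x),\qquad S:=Q+P+D\succeq0,\qquad S\cdot Z=0. \tag{2.2}
$$

(iii) On the segment from a PPA iterate to the next one, $\mathscr L$ never exceeds its initial value. The steps $d=x-x^c$ satisfy $Pd\to0$. Every cluster point $(\bar x,\bar Z)$ solves (1.3) with $x^c=\bar x$.

*Proof.* Part (i) follows by expansion, since $x^{\mathrm T}Dx+D\cdot Z$ is constant on $G$. Part (ii) states the optimality conditions of the semidefinite programme (1.3), which is strictly feasible at $(x,X)=(0,I)$.

For (iii), the affine objective of (1.3) majorizes $\mathscr L$ and agrees with it at the current iterate. This gives the first claim, and shows that each step lowers $\mathscr L$ by at least $d^{\mathrm T}Pd$. Hence $d^{\mathrm T}Pd\to0$ and $Pd\to0$. The values decrease to $\mathscr L(\bar x,\bar Z,P)$. This number is therefore at most $\mathscr L(x,Z,P)+(x-x^c)^{\mathrm T}P(x-x^c)$ for every $(x,Z)\in G$ and every iterate $x^c$. Let $x^c\to\bar x$ along a subsequence. □

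### 2.2 *The graphs*

Let $1/h\geqslant20$ be an integer and put
$$
H=h^{-15},\qquad N=2^H-1,\qquad\omega_i=2^{-\lfloor\log_2i\rfloor}/H\quad(i=1,\dots,N).
$$
Each of the $H$ dyadic blocks of indices has weight $1/H$, so $\sum\omega_i=1$.

There are $n=4N+1$ variables. They are indexed by the triples $(i,\sigma,s)$ with $\sigma,s\in\{\pm1\}$ and by one further symbol $*$. Define four vectors in $\mathbb R^n$:

| index | $w$ | $b$ | $u$ | $y$ |
|---|---|---|---|---|
| $(i,\sigma,s)$ | $\omega_i/4$ | $\omega_i/4$ | $\sigma\omega_i/4$ | $s$ |
| $*$ | $1$ | $h$ | $0$ | $-1$ |

We write $\|x\|_w^2=\sum w_vx_v^2$. From now on
$$
f(x)=(b^{\mathrm T}x+h)^2-(u^{\mathrm T}x)^2+2h\sum_vw_v(1-y_vx_v), \tag{2.3}
$$
so that $Q=bb^{\mathrm T}-uu^{\mathrm T}$, $g_v=hb_v-hw_vy_v$ and $f(y)=0$.

**LEMMA 2.2** Problem (1.1) with objective (2.3) is a MAXCUT problem with nonnegative weights of total $W=1+6h+2h^2$. Moreover:

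(i) the maximum cut is at least $W-2h$, and the cut $y$ has at most $1/2+3h$ times the maximum weight;

(ii) $f(x)>0$ if $x\in\{\pm1\}^n$ differs from $y$ on a nonempty set of $w$-weight less than $h$;

(iii) moving any nonempty set of at most $hH$ vertices strictly worsens the cut $y$.

*Proof.* Expanding (2.3) on $\{\pm1\}^n$ gives the constant $4h+2h^2$ and the following edges:

- weight $\omega_i\omega_j/4$ between $(i,1,s)$ and $(j,-1,s')$;
- weight $h\omega_i/2$ between $*$ and $(i,\sigma,s)$;
- weight $h\omega_i$ between $0$ and $(i,\sigma,-1)$;
- weight $2h+2h^2$ between $0$ and $*$.

These weights sum to $W$, and the cut $x$ has weight $(1+10h+4h^2-f(x))/2$. For $y$ this is $1/2+5h+2h^2$. The vector with $x_{i\sigma s}=\sigma$ and $x_*=-1$ has $f=2h-1$ and weight $1+4h+2h^2$. This proves (i).

Now move triples of total $w$-weight $\alpha<h$. Then $|u^{\mathrm T}x|\leqslant2\alpha$, so $f(x)\geqslant4h\alpha-4\alpha^2$, which gives (ii). If $*$ is also moved, this lower bound increases by $4h$. If $0$ is moved, we use the homogeneous form of (2.3), whose last term is $2h\sum w_v(1-y_vx_vx_0)$, and get $f\geqslant4h(1-\alpha)-4\alpha^2>0$. Each triple has weight at most $1/(4H)$, so (iii) follows. □

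## 3. Algorithm

### 3.1 *Proximal point algorithm*

Define $J\in\mathbb R^{n\times N}$ by $(J\zeta)_{i\sigma s}=\sigma\zeta_i$ and $(J\zeta)_*=0$. For $\zeta\in[-1,1]^N$ put $a_i=(1-\zeta_i^2)^{1/2}$. The *balanced point* with parameter $\zeta$ is the point of $G$ given by
$$
x_{i\sigma s}=sa_i,\qquad x_*=-1,\qquad Z=(J\zeta)(J\zeta)^{\mathrm T}.
$$
Balanced points form a compact set. They satisfy $u^{\mathrm T}x=0$, $b^{\mathrm T}x=-h$ and $J^{\mathrm T}x=0$.

We consider penalties of the form
$$
P=\tfrac14\lambda I+\tfrac1{16}JAJ^{\mathrm T},\qquad\lambda\geqslant0,\quad A\succeq0. \tag{3.1}
$$
The value of $\mathscr L$ at a balanced point is then
$$
F_P(\zeta)=\lambda\|\zeta\|^2+\zeta^{\mathrm T}A\zeta+\Phi(\zeta),\qquad\Phi(\zeta):=2h\sum_i\omega_i(1-a_i)-(\omega^{\mathrm T}\zeta)^2 .
$$

**LEMMA 3.1** Let $P$ have the form (3.1), and let $x^c$ be the vector part of a balanced point. Then every solution of (1.3) is balanced and has $a_i>0$ for all $i$. In particular, this holds for every solution of SDR.

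*Proof.* Write $x^c_{i\sigma s}=sa_i^c$. Take Gram vectors of a solution and put
$$p_i=\tfrac14\sum_{\sigma,s}\sigma\xi_{i\sigma s},\qquad q_i=\tfrac14\sum_{\sigma,s}s\,\xi_{i\sigma s}.$$
Then
$$
\tfrac14\sum_{\sigma,s}\|\xi_{i\sigma s}-\sigma p_i-sq_i\|^2=1-\|p_i\|^2-\|q_i\|^2. \tag{3.2}
$$
Since $Px^c=\lambda x^c/4$, the objective of (1.3) is, up to a constant,
$$
\Big\|h\xi_0+\sum_vb_v\xi_v\Big\|^2+\big(2h+\tfrac\lambda2\big)\langle\xi_*,\xi_0\rangle+\sum_{i,j}A_{ij}\langle p_i,p_j\rangle-\Big\|\sum_i\omega_ip_i\Big\|^2-2\sum_i(h\omega_i+\lambda a^c_i)\langle q_i,\xi_0\rangle .
$$

Choose a unit vector $e$ with $\langle e,\sum\omega_ip_i\rangle=\|\sum\omega_ip_i\|$, and set $\zeta_i=\langle p_i,e\rangle$. Replace the solution by the balanced point with parameter $\zeta$. The first two terms take their least possible values. The third does not increase because $A\succeq0$, and the fourth is unchanged. The fifth does not increase because
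$$
\langle q_i,\xi_0\rangle\leqslant\|q_i\|\leqslant(1-\|p_i\|^2)^{1/2}\leqslant a_i .
$$
By optimality, all these comparisons are equalities. Thus $\xi_*=-\xi_0$, $q_i=a_i\xi_0$ and $p_i=\zeta_ie$, and (3.2) gives $\xi_{i\sigma s}=\sigma\zeta_ie+sa_i\xi_0$.

Moreover, $\zeta$ minimizes $\zeta^{\mathrm T}A\zeta-(\omega^{\mathrm T}\zeta)^2-2\sum(h\omega_i+\lambda a_i^c)a_i$ over $[-1,1]^N$. If some $a_i$ were zero, replacing $\zeta$ by $(1-t)\zeta$ for small $t>0$ would gain order $\sqrt t$ and lose $O(t)$. Hence $a_i>0$. Now $\|\xi_{i\sigma s}\|=1$ gives $\zeta_i\langle e,\xi_0\rangle=0$ for all $i$, so the solution is the balanced point with parameter $\zeta$. □

**LEMMA 3.2** Let $P$ have the form (3.1). Suppose that the balanced point $(\bar x,\bar Z)$, with parameter $\bar\zeta$ and value $V=F_P(\bar\zeta)$, solves (1.3) with $x^c=\bar x$. Put $D=\operatorname{Diag}(hw_v/|\bar x_v|)$ and $S=Q+P+D$. Then $S\succeq0$, and for all $(x,Z)\in G$, with $\Delta=x-\bar x$,
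$$
\mathscr L(x,Z,P)-V=\Delta^{\mathrm T}(Q+D)\Delta+S\cdot Z. \tag{3.3}
$$
No other point $(\bar x,Z)\in G$ has value $V$. Furthermore,
$$
F_P(\zeta)-V\geqslant h\sum_i\omega_i(a_i-\bar a_i)^2\qquad\forall\,\zeta\in[-1,1]^N, \tag{3.4}
$$
$$
\lambda\|\bar\zeta\|^2+\bar\zeta^{\mathrm T}A\bar\zeta+h\sum_i\omega_i\bar\zeta_i^2\leqslant(\omega^{\mathrm T}\bar\zeta)^2\leqslant1, \tag{3.5}
$$
$$
hw_v\leqslant D_{vv}\leqslant1,\qquad|\bar x_v|\geqslant hw_v. \tag{3.6}
$$

*Proof.* By Lemma 3.1 we have $y_v\bar x_v>0$, and balance gives $(Q\bar x+g)_v=-hw_vy_v$. So the multiplier in (2.2) is the stated $D$, and (2.1) becomes (3.3).

Since $S+uu^{\mathrm T}\succ0$, the kernel of $S$ has dimension at most one. A matrix $Z\succeq0$ with $S\cdot Z=0$ is therefore determined by its trace. This proves the uniqueness claim.

For balanced points $Q\Delta=0$, so (3.3) gives (3.4). In particular $V\leqslant F_P(0)=0$. Together with $2(1-\bar a_i)\geqslant\bar\zeta_i^2$, this gives (3.5).

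Finally, (3.3) at $(y,0)$ reads $h\sum\omega_i(1-\bar a_i)^2/\bar a_i=-V\leqslant1$. Hence $h\omega_i/(4\bar a_i)\leqslant1$ when $\bar a_i\leqslant1/2$. The same bound is clear when $\bar a_i>1/2$, and (3.6) follows. □

By (3.4) and the uniqueness claim, PPA started at a balanced point has only one cluster point, so it converges.

**THEOREM 3.3** In every run of PSDP on (2.3), with any $\mu_k,\delta_k\geqslant0$, all inner and outer iterates are balanced and satisfy $\operatorname{sign}(x)=y$. The output has at most $1/2+3h$ times the weight of the maximum cut.

*Proof.* If $P^k$ has the form (3.1) and $(x^k,Z^k)$ is balanced with parameter $\zeta^k$, then $P^{k+1}$ has the form (3.1) with
$$
\lambda_{k+1}=\lambda_k+4\delta_k,\qquad A_{k+1}=A_k+16\mu_k\zeta^k(\zeta^k)^{\mathrm T}. \tag{3.7}
$$
Starting from $\lambda_0=0$ and $A_0=0$, apply Lemma 3.1 inductively, using Lemma 2.1(iii) for cluster points. The ratio is given by Lemma 2.2(i). □

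**COROLLARY 3.4** Fix $r\geqslant1$ and any rules for the step sizes and for termination. Follow PSDP by a local search that makes improving moves of at most $r$ vertices until none exists. The worst-case ratio of this method, over weighted MAXCUT instances with one fixed vertex, is exactly $1/2$.

*Proof.* Once $hH\geqslant r$, the search stays at $y$ by Lemma 2.2(iii). Let $h\to0$. Conversely, a cut that no single move improves contains at least half of the weight at each vertex, and hence half of the total weight. □

Theorem 3.3 does not use the particular choice of $\omega$, but its stability does. To see this, take $N=1$, $\omega_1=1$, $\lambda=0$ and $A=1/2$. Then $\bar a_1=2h$. Rotating the four vectors $\xi_{1\sigma s}$ in their plane by an angle $\alpha$ changes $\mathscr L$ by
$$4h^2(1-\cos\alpha)-\tfrac12(1-4h^2)\sin^2\alpha,$$
which is negative for small $\alpha\ne0$. We now show that the dyadic weights exclude such saddle points.

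### 3.2 *Update of penalty*

For the rest of Section 3 we fix a complete run. Lemma 3.2 applies to each $(x^k,Z^k)$ with $P=P^k$. We denote its parameters by $\zeta^k,a^k$ and its value by $V_k$. Since $V_k=\min F_{P^k}$, the sequence $V_k$ is nondecreasing.

Put $\varepsilon=h^5$, so that $H=\varepsilon^{-3}$. For $0\leqslant j\leqslant H$, the indices $i<2^j$ have total weight $U_j=j/H$. Let $t^j$ be obtained from $\omega$ by setting these entries to zero. Then
$$
\|t^j\|^2\leqslant2^{1-j}\varepsilon^6. \tag{3.8}
$$

The next lemma is the key step. As long as the light indices contribute noticeably to $\omega^{\mathrm T}\zeta^l$, the accumulated penalty barely restricts the heavy ones. No bound on the step sizes is needed.

**LEMMA 3.5** Suppose that
$$
|(t^j)^{\mathrm T}\zeta^l|\geqslant6\varepsilon^2\qquad\text{for }l=0,\dots,k. \tag{3.9}
$$
Then for every $\hat\zeta\in[-1,1]^N$ supported on $\{i<2^j\}$ there is $\zeta'\in\mathbb R^N$ with
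$$
\|\zeta'-\hat\zeta\|_\infty\leqslant\varepsilon^2,\qquad\lambda_k\|\zeta'\|^2+\zeta'^{\mathrm T}A_k\zeta'\leqslant\varepsilon^2 .
$$

*Proof.* Write $K=2^j$, $t=t^j$, $R_l=(I+KA_l)^{-1}$ and $T_l=I-R_l$. Then $0\preceq T_l\preceq I$ and $T_l\preceq KA_l$. By (3.7) and the Sherman–Morrison formula,
$$
T_0=0,\qquad T_{l+1}=T_l+\beta_lr_lr_l^{\mathrm T},\qquad r_l=\zeta^l-T_l\zeta^l,\qquad\beta_l\geqslant0 .
$$
By (3.5) we have $(\zeta^l)^{\mathrm T}T_l\zeta^l\leqslant K$. The Cauchy–Schwarz inequality gives
$$
(z^{\mathrm T}T_l\zeta^l)^2\leqslant Kz^{\mathrm T}T_lz\qquad\forall\,z\in\mathbb R^N. \tag{3.10}
$$

First take $z=t$. By (3.8), $|t^{\mathrm T}T_l\zeta^l|\leqslant\sqrt2\,\varepsilon^3$, so (3.9) gives $|t^{\mathrm T}r_l|\geqslant3\varepsilon^2$. With $\beta=\sum_{l<k}\beta_l$ we obtain $9\varepsilon^4\beta\leqslant t^{\mathrm T}T_kt\leqslant\|t\|^2$. Thus
$$\beta\leqslant\frac{2\varepsilon^2}{9K}.$$

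Next take the $i$th coordinate vector in (3.10). For $l<k$ we get $(r_l)_i^2\leqslant2+2K(T_k)_{ii}$, and therefore
$$(T_k)_{ii}\leqslant\beta\big(2+2K(T_k)_{ii}\big).$$
Since $2K\beta\leqslant1/2$, this gives $(T_k)_{ii}\leqslant4\beta$. As $T_k\succeq0$, every entry of $T_k$ has absolute value at most $8\varepsilon^2/(9K)$.

Set $\zeta'=R_k\hat\zeta$. Since $\|\hat\zeta\|_1\leqslant K$ and $KR_kA_kR_k=R_kT_k\preceq T_k$,
$$
\|\zeta'-\hat\zeta\|_\infty\leqslant\tfrac89\varepsilon^2,\qquad\zeta'^{\mathrm T}A_k\zeta'\leqslant K^{-1}\hat\zeta^{\mathrm T}T_k\hat\zeta\leqslant\tfrac89\varepsilon^2 .
$$
Finally, (3.8) and (3.9) give $\|\zeta^k\|^2\geqslant18K/\varepsilon^2$. So $\lambda_k\leqslant\varepsilon^2/(18K)$ by (3.5), and $\lambda_k\|\zeta'\|^2\leqslant\lambda_kK\leqslant\varepsilon^2/18$. □

It follows that each iterate is close to a profile with only two values. Define
$$
\hat a^j_i=\min\{1,h/U_j\}\quad(i<2^j),\qquad\hat a^j_i=1\quad(i\geqslant2^j).
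$$
Note that $\hat a^j_i\geqslant h$.

**LEMMA 3.6** For every $k$ there is $j$ such that $\sum_i\omega_i|a_i^k-\hat a_i^j|\leqslant h^3/16$.

*Proof.* Let $\hat\zeta^j_i=(1-(\hat a^j_i)^2)^{1/2}$. Direct substitution gives $\Phi(\hat\zeta^j)=-(U_j-h)_+^2$.

For any $\zeta\in[-1,1]^N$ put $\alpha=\sum_{i<2^j}\omega_ia_i\in[0,U_j]$. The triangle inequality for the unit vectors $(a_i,\zeta_i)$ gives $(\sum_{i<2^j}\omega_i\zeta_i)^2\leqslant U_j^2-\alpha^2$. Hence
$$
\Phi(\zeta)+2|(t^j)^{\mathrm T}\zeta|\geqslant2h(U_j-\alpha)-U_j^2+\alpha^2=(\alpha-h)^2-(U_j-h)^2\geqslant\Phi(\hat\zeta^j). \tag{3.11}
$$

Let $j'$ be the least index for which (3.9) fails. It exists because $t^H=0$. Put $j=\max\{j'-1,0\}$. Applying (3.11) with $j'$, we find some $l\leqslant k$ such that
$$
V_k\geqslant V_l\geqslant\Phi(\zeta^l)\geqslant\Phi(\hat\zeta^{j'})-12\varepsilon^2\geqslant\Phi(\hat\zeta^j)-13\varepsilon^2,
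$$
where the last step uses $2/H\leqslant\varepsilon^2$.

If $j\geqslant1$, let $\zeta'$ be given by Lemma 3.5 for $\hat\zeta^j$. If $j=0$, take $\zeta'=\hat\zeta^0=0$. Since $|\hat\zeta_i^j|\leqslant1-h^2/2$, we have $\zeta'\in[-1,1]^N$. Since $\hat a_i^j\geqslant h$, we have $|a_i'-\hat a_i^j|\leqslant2\varepsilon^2/h$. Therefore
$$
F_{P^k}(\zeta')\leqslant\Phi(\hat\zeta^j)+\varepsilon^2+4\varepsilon^2+2\varepsilon^2\leqslant V_k+20\varepsilon^2 .
$$
Now (3.4) and $h\leqslant1/20$ give
$$
\sum_i\omega_i|a_i^k-\hat a_i^j|\leqslant(20\varepsilon^2/h)^{1/2}+2\varepsilon^2/h\leqslant h^3/20+2h^9\leqslant h^3/16.\qquad\square
$$

### 3.3 *Local minimality*

The only negative term in (3.3) is $-(u^{\mathrm T}\Delta)^2$. We now control it at all nearby feasible points, balanced or not.

**LEMMA 3.7** Let $D$ and $S$ be the matrices of Lemma 3.2 at $(x^k,Z^k)$. Let $(x,Z)\in G$ and $\Delta=x-x^k$, with $\|\Delta\|_w\leqslant h^3/32$. Then
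$$
(u^{\mathrm T}\Delta)^2\leqslant(1-h^2/8)\,\Gamma,\qquad\text{where }\ \Gamma:=\Delta^{\mathrm T}D\Delta+\tfrac12S\cdot Z .
$$

*Proof.* Take Gram vectors of $(x,Z)$. For each pair $(i,\sigma)$, suppressing this index, put $a=a_i^k$ and
$$
p=\tfrac12(\xi_{i,\sigma,1}+\xi_{i,\sigma,-1}),\qquad q=\tfrac12(\xi_{i,\sigma,1}-\xi_{i,\sigma,-1}),
$$
$$
p_0=\langle p,\xi_0\rangle,\qquad q_0=\langle q,\xi_0\rangle,\qquad r=\|q-a\xi_0\| .
$$
Then $\langle p,q\rangle=0$, $\|p\|^2+\|q\|^2=1$ and $\Delta_{i\sigma s}=p_0+s(q_0-a)$.

Let $z$ be the difference of the coordinate vectors of $(i,\sigma,1)$ and $(i,\sigma,-1)$. It satisfies $Qz=0$ and $J^{\mathrm T}z=0$, so it is an eigenvector of $S$ with eigenvalue at least $h\omega_i/(4a)$. These vectors are mutually orthogonal and $S\succeq0$. Hence
$$S\succeq\sum_{i,\sigma}\frac{h\omega_i}{8a}zz^{\mathrm T}.$$
Since $z^{\mathrm T}Zz=4(\|q\|^2-q_0^2)$ and $r^2=(q_0-a)^2+\|q\|^2-q_0^2$, we obtain
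$$
\Gamma\geqslant\sum_{i,\sigma}\frac{h\omega_i}{2a}\Big(p_0^2+\frac{r^2}2\Big).
$$

Orthogonality gives $ap_0=\langle p,a\xi_0-q\rangle$, so $a^2p_0^2\leqslant\|p\|^2r^2$. Equivalently,
$$
p_0^2\leqslant\phi_a(\|p\|^2)\Big(p_0^2+\frac{r^2}2\Big),\qquad\phi_a(t):=\frac{2t}{2t+a^2}.
$$
As $u^{\mathrm T}\Delta=\sum_{i,\sigma}\sigma\omega_ip_0/2$, the Cauchy–Schwarz inequality yields
$$
(u^{\mathrm T}\Delta)^2\leqslant\chi\,\Gamma,\qquad\chi:=\frac1h\sum_{i,\sigma}\frac{\omega_i}2\,a\,\phi_a(\|p\|^2).
$$

It remains to bound $\chi$. The function $\phi_a$ is increasing and concave, with $\phi_a'(1-a^2)\leqslant2$. Also $\|p\|^2\leqslant1-q_0^2\leqslant1-a^2+2|q_0-a|$. Thus
$$
a\,\phi_a(\|p\|^2)\leqslant\psi(a)+4|q_0-a|,\qquad\psi(a):=a\,\phi_a(1-a^2)=a-\frac{a^3}{2-a^2}.
$$
On $[0,1]$ we have $|\psi'|\leqslant4$. Moreover, $\sum_{i,\sigma}\omega_i|q_0-a|/2\leqslant\|\Delta\|_w$.

Take $j$ from Lemma 3.6. Since $\psi(1)=0$, the sum $h^{-1}\sum_i\omega_i\psi(\hat a_i^j)$ vanishes if $U_j\leqslant h$. Otherwise it equals $1-\alpha^2/(2-\alpha^2)$ with $\alpha=h/U_j\geqslant h$. In both cases it is at most $1-h^2/2$. Therefore
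$$
\chi\leqslant1-\frac{h^2}2+\frac4h\cdot\frac{h^3}{16}+\frac4h\cdot\frac{h^3}{32}=1-\frac{h^2}8.\qquad\square
$$

**THEOREM 3.8** In every complete run on (2.3), with any $\mu_k,\delta_k\geqslant0$, each $(x^k,Z^k)$ is a strict local minimizer of $\mathscr L(\cdot,\cdot,P^k)$ on $G$. For $(x,Z)\in G$,
$$
\mathscr L(x,Z,P^k)\geqslant V_k+\frac{h^3}8\|x-x^k\|_w^2\qquad\text{whenever }\ \|x-x^k\|_w\leqslant\frac{h^3}{32}. \tag{3.12}
$$
Every continuous path in $G$ from $(x^k,Z^k)$ to a point that rounds to a better cut than $y$ contains a point of value at least $V_k+2^{-13}h^9$.

*Proof.* By (3.3) and Lemma 3.7, $\mathscr L(x,Z,P^k)-V_k\geqslant h^2\Gamma/8$. By (3.6), $\Gamma\geqslant h\|\Delta\|_w^2$. This proves (3.12). Strictness when $x=x^k$ is the uniqueness claim of Lemma 3.2.

Suppose that $\|x-x^k\|_w\leqslant h^3/32$, and let $B=\{v\mid y_vx_v\leqslant0\}$. Then $*\notin B$, and $|\Delta_v|\geqslant a_i^k$ for $v=(i,\sigma,s)\in B$. Lemma 3.6 and $\hat a_i^j\geqslant h$ give
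$$h\sum_{v\in B}w_v\leqslant h^3/16+h^3/32 .$$
By Lemma 2.2(ii), $x$ does not round to a better cut than $y$. A path to a better cut must therefore meet $\|x-x^k\|_w=h^3/32$, where (3.12) gives the stated value. □

## 4. Perturbed and inexact runs

Theorem 3.8 treats one penalty problem at a time. Errors could still accumulate in $P^k$ over many updates and destroy the form (3.1). We show that small errors do not change the output, however many updates are made.

Put $\eta=n^{-160}$; we have not optimized the exponent. Let $\tilde{\mathscr L}$ be defined by (1.2) with data $\tilde Q,\tilde g$ and the same constant $c$, where
$$\|\tilde Q-Q\|_F+\|\tilde g-g\|\leqslant\eta .$$
Then $|\tilde{\mathscr L}-\mathscr L|\leqslant n\eta$ on $G$ for each fixed penalty. Call $(x,Z)\in G$ *$\eta$-stationary for $\tilde P$* if some diagonal matrix $\tilde D$ satisfies
$$
\|(\tilde Q+\tilde D)x+\tilde g\|\leqslant\eta,\qquad\tilde S:=\tilde Q+\tilde P+\tilde D\succeq-\eta I,\qquad\tilde S\cdot Z\leqslant\eta .
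$$

An *inexact run* is a sequence $(\tilde x^k,\tilde Z^k)\in G$ with penalties $\tilde P^k$ such that:

- **(a)** $\tilde P^0=0$, and $(\tilde x^0,\tilde Z^0)$ minimizes $\tilde{\mathscr L}(\cdot,\cdot,0)$ to within $\eta$;
- **(b)** $\tilde P^{k+1}=\tilde P^k+\mu_k\tilde Z^k+\delta_kI$ with $\mu_k,\delta_k\geqslant0$, and $\|\tilde P^{k+1}-\tilde P^k\|_F\leqslant\eta$;
- **(c)** $(\tilde x^{k+1},\tilde Z^{k+1})$ is $\eta$-stationary for $\tilde P^{k+1}$, and is reached from $(\tilde x^k,\tilde Z^k)$ by a continuous path in $G$ on which $\tilde{\mathscr L}(\cdot,\cdot,\tilde P^{k+1})$ exceeds its initial value by at most $\eta$.

Condition (c) is what we mean by a local descent solver. By Lemma 2.1, PPA satisfies it after finitely many steps.

Given an inexact run, let $(x^k,Z^k,P^k)$ be the complete run on the unperturbed problem with the same numbers $\mu_k,\delta_k$. We restate Lemma 3.7 in the Euclidean norm. Since $\min w_v\geqslant1/(nH)$ and $n=2^{H+2}-3$, we have $h^3w_v/16\geqslant n^{-2}$ for all $v$. In particular, $|x_v^k|\geqslant n^{-2}$ by (3.6). Also $\|Q\|\leqslant1$.

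Let $(x,Z)\in G$ with $\Delta=x-x^k$ and $\|\Delta\|\leqslant\rho:=n^{-6}$. Put
$$\ell=\mathscr L(x,Z,P^k)-V_k,\qquad m=\Delta^{\mathrm T}(Q+D)\Delta .$$
By (3.3) and Lemma 3.7, $\ell\geqslant h^2\Gamma/8$ and $\ell+m\geqslant h^2\Gamma/4$. The bounds $\Gamma\geqslant h(\min w_v)\|\Delta\|^2$ and $\ell\leqslant\|\Delta\|^2+2\Gamma$ give $h^2\Gamma/8\geqslant n^{-2}\max\{\|\Delta\|^2,\ell\}$. Hence
$$
\ell\geqslant n^{-2}\|\Delta\|^2,\qquad\ell+m-n^{-2}\|\Delta\|^2\geqslant n^{-2}\ell. \tag{4.1}
$$

**LEMMA 4.1** Fix $k$, a matrix $\tilde P\succeq0$ and $\theta\in[2n\eta,n^{-17}]$. Assume that:

(i) $\tilde{\mathscr L}(\cdot,\cdot,\tilde P)\geqslant\mathscr L(\cdot,\cdot,P^k)-\theta$ on $G$;

(ii) some $(\hat x,\hat Z)\in G$ satisfies $\|\hat x-x^k\|\leqslant\theta$ and $\tilde{\mathscr L}(\hat x,\hat Z,\tilde P)\leqslant V_k+\theta$.

Consider a path in $G$ on which $\tilde{\mathscr L}(\cdot,\cdot,\tilde P)\leqslant V_k+n^{-14}/2$, and whose initial vector part is at distance less than $\rho$ from $x^k$. If its end point $(x,Z)$ is $\eta$-stationary for $\tilde P$, then
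$$
\|x-x^k\|\leqslant2n^2\sqrt\theta,\qquad\tilde{\mathscr L}(x,Z,\tilde P)\leqslant V_k+4n^2\theta,\qquad(\tilde P-P^k)\cdot(Z-Z^k)\leqslant4n\eta .
$$

*Proof.* At distance $\rho$ from $x^k$, (i) and (4.1) give $\tilde{\mathscr L}\geqslant V_k+n^{-14}-\theta$. The path cannot reach that distance. So $\|\Delta\|<\rho$ at its end, and $|x_v|\geqslant n^{-2}/2$.

Since $(Q+D)x^k+g=0$,
$$
(\tilde D-D)x=\big((\tilde Q+\tilde D)x+\tilde g\big)-(\tilde Q-Q)x-(\tilde g-g)-(Q+D)\Delta .
$$
The right-hand side has norm at most $3\rho$, so $\|\tilde D-D\|\leqslant6n^{-4}$. Thus $\tilde M=\tilde Q+\tilde D$ satisfies $\|\tilde M-Q-D\|\leqslant n^{-2}$ and $\|\tilde M\|\leqslant3$. By (2.1) and $\eta$-stationarity, every $(x',Z')\in G$ satisfies
$$
\tilde{\mathscr L}(x',Z',\tilde P)-\tilde{\mathscr L}(x,Z,\tilde P)\geqslant(x'-x)^{\mathrm T}\tilde M(x'-x)-2n\eta. \tag{4.2}
$$

Take $(x',Z')=(x^k,Z^k)$. The left-hand side of (4.2) is at most $-\ell-(\tilde P-P^k)\cdot(Z-Z^k)+2n\eta$. The right-hand side is at least $m-n^{-2}\|\Delta\|^2-2n\eta$. With (4.1), this proves the third claim.

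Next take $(x',Z')=(\hat x,\hat Z)$. The quadratic term in (4.2) is at least $m-n^{-2}\|\Delta\|^2-\theta$. Put $\tilde\ell=\tilde{\mathscr L}(x,Z,\tilde P)-V_k+\theta$, so that $\ell\leqslant\tilde\ell$ by (i). Then (ii), (4.2) and (4.1) give
$$
\tilde\ell\leqslant4\theta-m+n^{-2}\|\Delta\|^2\leqslant4\theta+(1-n^{-2})\tilde\ell .
$$
Hence $\tilde\ell\leqslant4n^2\theta$ and $\|\Delta\|^2\leqslant n^2\ell\leqslant4n^4\theta$. □

**THEOREM 4.2** In every inexact run, $\operatorname{sign}(\tilde x^k)=y$ for all $k$.

*Proof.* Put $\tau=n^{-19}$ and $E_k=\tilde P^k-P^k$. Let $k_1\leqslant\infty$ be the first index with $(\omega^{\mathrm T}\zeta^k)^2\leqslant\tau$. We first show by induction that, for all finite $k\leqslant k_1$,
$$
\begin{gathered}
\|E_k\|_F^2\leqslant n^{-99},\qquad\|\tilde x^k-x^k\|\leqslant2n^{-20},\\
\tilde{\mathscr L}(\tilde x^k,\tilde Z^k,\tilde P^k)\leqslant V_k+4n^{-42},\qquad E_k\cdot(\tilde Z^k-Z^k)\leqslant4n\eta .
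\end{gathered} \tag{4.3}
$$

For $k=0$ we have $E_0=0$, and (a) gives the bound on the value. The affine function $\mathscr L(\cdot,\cdot,0)$ is at most $V_0+3n\eta$ on the segment from $(x^0,Z^0)$ to $(\tilde x^0,\tilde Z^0)$. By (4.1) this segment cannot reach distance $\rho$ from $x^0$, and $\|\tilde x^0-x^0\|^2\leqslant3n^3\eta$.

Suppose that (4.3) holds up to some $k<k_1$, and let $l\leqslant k$. Then $\operatorname{tr}Z^l=4\|\zeta^l\|^2\geqslant4\tau$. Since $\operatorname{tr}Z=n-\|x\|^2$ on $G$, (4.3) gives $\operatorname{tr}\tilde Z^l\geqslant\tau$. Taking traces in (b), we find
$$\mu_l\leqslant n^{20}\eta,\qquad\delta_l\leqslant\eta .$$

We next bound $M=\sum_{l\leqslant k}\mu_l$. By (3.7) and (3.5),
$$
\|A_{l+1}\|_F^2\leqslant\|A_l\|_F^2+32\mu_l+256\mu_l^2N^2\leqslant\|A_l\|_F^2+256\mu_l .
$$
Hence $16\tau M\leqslant\omega^{\mathrm T}A_{k+1}\omega\leqslant\|A_{k+1}\|_F\leqslant16\sqrt M$, so $M\leqslant n^{38}$.

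Since $E_{l+1}=E_l+\mu_l(\tilde Z^l-Z^l)$, the last bound in (4.3) gives
$$
\|E_{l+1}\|_F^2\leqslant\|E_l\|_F^2+8n\eta\mu_l+4n^2\mu_l^2\leqslant\|E_l\|_F^2+n^{23}\eta\mu_l .
$$
Thus $\|E_{k+1}\|_F^2\leqslant n^{61}\eta=n^{-99}$. So (i) and (ii) of Lemma 4.1 hold at index $k+1$, with $\tilde P=\tilde P^{k+1}$, $\theta=n^{-44}$ and $(\hat x,\hat Z)=(x^{k+1},Z^{k+1})$.

It remains to check the path in (c). By (3.4) and $V_{k+1}\geqslant V_k$,
$$
n^{-2}\|x^k-x^{k+1}\|^2\leqslant\mathscr L(x^k,Z^k,P^{k+1})-V_{k+1}\leqslant(P^{k+1}-P^k)\cdot Z^k\leqslant n^{23}\eta .
$$
Hence $\|\tilde x^k-x^{k+1}\|<\rho$. By (b) and (c), the values on the path are at most
$$V_k+4n^{-42}+(n+1)\eta\leqslant V_{k+1}+n^{-14}/2 .$$
Lemma 4.1 now gives (4.3) for $k+1$.

Finally, suppose that $k_1<\infty$. For all later steps we use Lemma 4.1 with the fixed index $k_1$ and $\theta=n^{-17}$. Condition (i) holds for every $\tilde P^k$ with $k\geqslant k_1$, by (4.3) and $\tilde P^k\succeq\tilde P^{k_1}$. Condition (ii) holds with $(\hat x,\hat Z)=(y,0)$. Indeed, $\tilde{\mathscr L}(y,0,\tilde P^k)\leqslant n\eta$ and $V_{k_1}\geqslant-\tau$, while (3.5) gives
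$$\|y-x^{k_1}\|\leqslant4\|\zeta^{k_1}\|^2\leqslant n^2\tau=\theta .$$
Since $2n^{-13/2}<\rho$ and $4n^{-15}+(n+1)\eta\leqslant n^{-14}/2$, induction yields
$$
\|\tilde x^k-x^{k_1}\|\leqslant2n^{-13/2},\qquad\tilde{\mathscr L}(\tilde x^k,\tilde Z^k,\tilde P^k)\leqslant V_{k_1}+4n^{-15}\qquad(k\geqslant k_1).
$$

Every $\tilde x^k$ is therefore within $n^{-6}$ of some $x^l$. Since $y_vx_v^l\geqslant n^{-2}$ for all $v$, the theorem follows. □

The step rule of Gu *et al.* (2021, Section 4.1) has $\mu_k\leqslant1/\|Z^k\|_F$ and $\delta_k=0$, so its increments have norm at most one. A run on $\kappa f$ with penalties $P^k$ is a run on $f$ with penalties $P^k/\kappa$. Condition (b) therefore holds for their rule once the edge weights are multiplied by any $\kappa\geqslant1/\eta$. We can choose $\kappa$ so that all the weights become integers bounded by a polynomial in $n$.

**REMARK 4.3** The square $(b^{\mathrm T}x+h)^2$ in (2.3) serves only to make the edge weights nonnegative. If it is deleted, the proofs that all iterates round to $y$, and the proof of Theorem 3.8, hold with the corresponding terms omitted. The resulting problem is to maximize the positive semidefinite form
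$$(u^{\mathrm T}x)^2+h\sum_vw_v(x_0+y_vx_v)^2$$
over binary vectors with $x_0=1$. Its value is $8h$ at $y$, and its maximum is at least $1$. So PSDP has no positive worst-case ratio on this class, where randomized rounding of SDR achieves $2/\pi$.

## 5. Conclusions

The exactness and stationarity results for PSDP cannot be improved to a MAXCUT guarantee above $1/2$ by any choice of step sizes in (1.4), even with bounded local search added. In complete runs the bad iterates are strict local minimizers, so second-order conditions do not exclude them. For small penalty increments, neither a small perturbation of the data nor a different local descent solver changes the output.

Hyperplane rounding of the first iterate still gives the ratio $0.878$, so it is worth keeping as a safeguard. Our examples rely on very unequal weighted degrees and on the choice of the fixed vertex. They do not settle the performance of PSDP on regular graphs, or with a penalty scaled by the degrees. We also do not know whether a stable example with ratio $1/2+h$ can have size polynomial in $1/h$.
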